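# Global convergence of Newton's method for square quadratic systems under hidden convexity conditions: application to power flow analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for a system $G(x)=y$ of $m$ quadratic equations in $m$ real unknowns, without assuming that the Jacobian is nondegenerate on a level set. We show that two standard forms of hidden convexity each force convergence to an exact solution.

First, let $G$ be homogeneous and definite with $m\ge4$, and let the singular semidefinite combinations of its components have a relative eigenvalue gap $\gamma>0$. Then, from one of two explicit starting points, Newton's method with line search converges for every solvable $y$, with residual rate $1-\gamma^2/2$.

Second, suppose that the semidefinite relaxation of minimizing a quadratic objective over the solutions is exact for every $y$. Then full Newton steps, started at a nonsingular minimizer of a Lagrangian, converge to the optimal solution for every $y$ interior to the solvable set. Under an additional strict convexity condition the boundary is covered too, with residual $O(4^{-k})$ uniformly for bounded $y$.

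Finally, consider AC networks with a slack bus, constant-power buses and a uniform R/X ratio, either radial or meshed subject to an explicit impedance condition. We prove that the rectangular Newton-Raphson method from the flat start converges if and only if a solution exists. Injections may have any sign, and voltage collapse points are included.

## I. INTRODUCTION

Power flow analysis, like many other engineering tasks, leads to a least-squares problem with a quadratic residual:
$$\min_{x\in\mathbf C}\ \|F(x)\|,\qquad F(x)=G(x)-y,\tag{1}$$
where $G:\mathbb R^m\to\mathbb R^m$ is a quadratic map and $\mathbf C$ describes operating limits. What one needs is a zero of $F$, and usually a particular one among many. The Newton-Raphson (NR) method is the standard tool. Its general theory is local, however, and its iterates may meet a singular Jacobian.

Nesterov [2] regularized the Gauss-Newton step and proved global convergence to a zero when the Jacobian is uniformly nondegenerate on a level set; see [3] for recent complexity bounds for such methods. Nabou, Toma and Necoara [1] added convex constraints, removed the nondegeneracy assumption and applied the method to power flow. Their conclusion is correspondingly weaker. Limit points are stationary for (1) but need not be zeros, and the rate depends on a Kurdyka-Łojasiewicz exponent.

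For general quadratic systems, Polyak and Tremba [4] prove convergence when $y$ lies in a small ball. Convergence for all solvable data is known for special equations with an order or analytic structure, such as Riccati equations [5], spectral factorization [6] and nonnegative quadratic vector equations [7].

A separate literature studies when a quadratic map behaves like a convex one. For homogeneous maps, simplicity of the extreme eigenvalue in the associated matrix pencil is the standard criterion for the image to be convex and to stay convex under perturbation [8], [9]. Dymarsky [10] gave a version for nonhomogeneous maps, verified in [11] for radial networks with a uniform R/X ratio. Exact convex relaxations for power networks are surveyed in [12]. For radial networks with a uniform R/X ratio, Dvijotham, Mallada and Simpson-Porco [13] designed three algorithms that find the high-voltage solution whenever it exists, and pointed out the lack of such guarantees for NR.

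This suggests a question: *can hidden convexity replace nondegeneracy as the reason why Newton's method finds a zero?* We answer it positively in two settings and apply the answer to power flow.

1. **Eigenvalue gap (Theorem 1).** For definite homogeneous systems with $m\ge4$, the eigenvalue criterion alone implies global linear convergence with a line search, from one of two explicit points. The rate depends only on the gap, and not on the dimension or on $y$.
2. **Exact relaxation (Theorem 2).** If the relaxation is exact for all $y$, full steps from a suitable point never break down on a solvable system. They converge to the optimal solution when $y$ is interior. If Dymarsky's condition also holds, the error is $O(2^{-k})$ uniformly over bounded solvable $y$, including those with a singular solution.
3. **Power flow (Theorems 3 and 4).** On radial and suitable meshed networks with a uniform R/X ratio and constant-power buses, flat-start NR converges to the high-voltage solution whenever a solution exists, whatever the direction of the flows. For bounded loads, convergence survives small deviations from uniformity. On lossless radial networks we also allow voltage-controlled buses, for data interior to the solvable set.

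All these results rest on one observation: on a solvable quadratic system, a Newton step cannot reach a point whose image lies on the boundary of the convex hull of the range.

*Content.* Section II fixes the notation. Section III presents the method and the two general theorems, and Section IV treats power flow.

## II. NOTATIONS AND PRELIMINARIES

We write $J(x)$ for the Jacobian of $G$ and $Q$ for its homogeneous quadratic part, so that
$$G(x+d)=G(x)+J(x)d+Q(d).$$
For $\lambda\in\mathbb R^m$, we denote by $Q_\lambda$ both the form $\langle\lambda,Q(\cdot)\rangle$ and its symmetric matrix. The symbol $\circ$ is the entrywise product, $\mathbf 1$ is the all-ones vector and $\mathrm j=\sqrt{-1}$. We regard $\mathbb C^n$ as a real space with $\langle a,b\rangle=\operatorname{Re}a^Hb$.

Let $\mathcal K=\operatorname{conv}G(\mathbb R^m)$. Thus $y\in\mathcal K$ if and only if $\mathbb E\,G(z)=y$ for some finitely supported random vector $z$. Every solvable $y$ belongs to $\mathcal K$.

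We use three standard facts.

**(F1)** A quadratic function $\ell$ that is bounded below has a minimizer $w$. Its quadratic part $q$ is positive semidefinite, and $\ell(z)=\ell(w)+q(z-w)$.

**(F2)** (Jordan-Brouwer) The complement of a topologically embedded $(m-2)$-sphere in $\mathbb S^{m-1}$ has two components. The embedded sphere is the boundary of each.

**(F3)** Let $M\succeq0$ be Hermitian, with nonzero off-diagonal entries exactly on the edges of a spanning tree. Then $\ker M$ is trivial or is spanned by a vector without zero entries. Indeed, a diagonal unitary similarity makes these entries negative, and the Perron-Frobenius theorem applies.

## III. NEWTON METHOD UNDER HIDDEN CONVEXITY

We consider the following scheme.

> **Newton algorithm**
>
> Choose $x_0$. For $k\ge0$ do:
>
> Solve $J(x_k)d_k=-F(x_k)$ and choose $\tau_k\in(0,1]$.
>
> Update $x_{k+1}=x_k+\tau_kd_k$.

For $\tau_k=1$ this is the unconstrained step of [1], [2] with the regularization parameter set to zero. Since $G$ is quadratic,
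$$F(x_k+\tau d_k)=(1-\tau)F(x_k)+\tau^2Q(d_k).\tag{2}$$
The next lemma needs no convexity assumption.

**Lemma 1.** *Let $y\in\mathcal K$, let $J(x)$ be nonsingular and let $d=-J(x)^{-1}F(x)$. If $0\le\tau<2$ and $\lambda\ne0$, then $x+\tau d$ is not a global minimizer of $\langle\lambda,G\rangle$.*

*Proof.* Suppose that $w=x+\tau d$ minimizes $\ell=\langle\lambda,F\rangle$. Since $y\in\mathcal K$, we have $\ell(w)\le0$. By (F1),
$$\ell(x)=\ell(w)+\tau^2Q_\lambda(d),\qquad\langle\lambda,J(x)d\rangle=-2\tau Q_\lambda(d).\tag{3}$$
The Newton equation says that these two quantities add up to zero. Hence
$$\ell(w)=\tau(2-\tau)Q_\lambda(d)\ge0.$$
It follows that $\tau Q_\lambda(d)=0$, so $x$ also minimizes $\ell$. Then $J(x)^T\lambda=0$, a contradiction. ∎

### A. Convergence analysis under an eigenvalue gap

**Assumption 1.** $G=Q$ is homogeneous, $m\ge4$, and:

1. $Q_{\lambda^\circ}=I$ for some $\lambda^\circ$.
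2. There is $\gamma\in(0,1]$ such that, whenever $\lambda\neq0$ and $Q_\lambda$ has eigenvalues $0=\nu_1\le\dots\le\nu_m$, we have $\nu_2\ge\gamma\nu_m>0$.

A linear change of variables gives the first item as soon as some $Q_\lambda$ is positive definite, in which case we call $G$ *definite*. By compactness, the second item just says that $\dim\ker Q_\lambda\le1$ whenever $\lambda\ne0$ and $Q_\lambda\succeq0$. This is the criterion of [8], [9]. It implies that $\lambda\mapsto Q_\lambda$ is injective.

As in [1], [2], we use an unsquared norm as merit function:
$$|r|=\max\{\langle\lambda,r\rangle:\ -I\preceq Q_\lambda\preceq I\}.$$
Here $\mathcal K$ is the cone of sums of values of $Q$, so $|r|=\langle\lambda^\circ,r\rangle$ for $r\in\mathcal K$.

We first construct a region on which the Jacobian is nonsingular. The set
$$\{\lambda:\ Q_\lambda\succeq0,\ \operatorname{tr}Q_\lambda=1\}$$
is a compact convex body of dimension $m-1$. Its relative boundary $\Sigma$ consists of those of its points for which $Q_\lambda$ is singular. It is an $(m-2)$-sphere, hence simply connected. We can therefore choose a unit vector $u(\lambda)\in\ker Q_\lambda$ continuously on $\Sigma$. Put $B=u(\Sigma)$.

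**Lemma 2.** *Let Assumption 1 hold. Then:*

1. *There is an open connected set $D\subset\mathbb S^{m-1}$ with boundary $B$ such that $\overline D\cap(-\overline D)=\emptyset$.*
2. *$J$ is nonsingular on the cone $S=\{ax:\ a>0,\ x\in D\}$.*
3. *If $u\in B\cup(-B)$ and $0\ne h\in\ker J(u)$, then one of $u\pm h$ lies in $S\cup(-S)$.*
4. *The angle $\delta$ between a point of $B$ and a point of $-B$ satisfies $\tan^2(\delta/2)\ge\gamma$.*

*Proof.* Let $u=u(\lambda)$. We claim that
$$\ker J(u)^T=\{\mu:\ Q_\mu u=0\}=\mathbb R\lambda.\tag{4}$$
Suppose that $Q_\mu u=0$ with $\mu\notin\mathbb R\lambda$. On $u^\perp$, the form $Q_\lambda$ is positive definite and $Q_\mu$ is nonzero. So some $Q_{\lambda+a\mu}$ is positive semidefinite and singular on $u^\perp$. Its kernel then has dimension at least two, a contradiction.

1) By (4), $B$ and $-B$ are disjoint embedded spheres. Let $D$ be the component of $\mathbb S^{m-1}\setminus B$ that does not contain $-B$. The connected set $-D$ avoids $B$ and has $-B$ in its closure. Hence it lies in the other component.

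2) Suppose that $x\in D$ and $J(x)h=0$ with $h\ne0$. Since $J(x)x=2Q(x)\ne0$, the vectors $x$ and $h$ are independent. For $\lambda\in\Sigma$ and $\theta\in[0,\pi]\setminus\{\pi/2\}$,
$$Q_\lambda(x\cos\theta+h\sin\theta)=Q_\lambda(x)\cos^2\theta+Q_\lambda(h)\sin^2\theta>0.$$
After normalization, this curve meets $B\cup(-B)$ at most once. But it joins $D$ to $-D$, so it must meet both $B$ and $-B$.

3) We may assume that $u=u(\lambda)$. As above, $h$ is independent of $u$. By (4), the adjugate of $J(u)$ is a nonzero multiple of $h\lambda^T$. The derivative of $\det J$ at $u$ in the direction $h$ is therefore a nonzero multiple of $Q_\lambda(h)>0$.

Thus $\{\det J=0\}$ divides a neighborhood of $u$ into two connected pieces, containing $u+\epsilon h$ and $u-\epsilon h$ respectively. One piece meets $S$. It avoids $\partial S$, where $J$ is singular, so it lies in $S$. Finally,
$$Q_\mu(u\pm ah)=Q_\mu(u)+a^2Q_\mu(h)>0\qquad(\mu\in\Sigma,\ a>0),$$
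so the corresponding ray stays in $S$.

4) Let $u_0\in B$ and $u_1\in-B$ violate the inequality, and let $w$ be their unit bisector. Let $A_0,A_1$ be the semidefinite forms of the pencil with these kernels, scaled to norm one. For $A_a=(1-a)A_0+aA_1$ with $a\in[0,1]$, and for any unit $h\perp w$,
$$A_a(w)\le\sin^2(\delta/2)<\gamma\cos^2(\delta/2)\le A_a(h).$$
Hence $A_a-\nu_1(A_a)I$ is nonzero, and its kernel is not orthogonal to $w$. After scaling, these forms give a path in $\Sigma$ along which $\langle u(\cdot),w\rangle$ never vanishes. Its end values are $\langle u_0,w\rangle>0$ and $\langle-u_1,w\rangle<0$, a contradiction. ∎

The third statement makes the starting point explicit. One takes for $u$ a lowest unit eigenvector of any $Q_\mu$ that is not a multiple of $I$, and runs the method from both $u+h$ and $u-h$.

The next estimate replaces the nondegeneracy assumption.

**Lemma 3.** *Let Assumption 1 hold. Let $x\in S$, $y\in\mathcal K$ and $r=F(x)\in\mathcal K$. Then the Newton direction satisfies $\|d\|^2\le|r|/(2\gamma^2)$.*

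*Proof.* We may assume that $r\ne0$. Pairing with $\lambda^\circ$ gives $|r|=-2\langle x,d\rangle$ and $|r|\le\|x\|^2$. If the angle between $x$ and $d$ is at least $3\pi/4$, then
$$|r|^2\ge2\|x\|^2\|d\|^2\ge2|r|\,\|d\|^2,$$
and we are done. Suppose that the angle is smaller.

For $\lambda\in\Sigma$ and $a\ge0$,
$$Q_\lambda(x-ad)=Q_\lambda(x)+a\langle\lambda,r\rangle+a^2Q_\lambda(d)>0.$$
So this ray stays in $S$, and $d\in-\overline S$. The great-circle arc from $x/\|x\|$ to $d/\|d\|$ must therefore meet $B$ at a point $u$, and afterwards meet $-B$. By Lemma 2, the angle $\alpha$ between $u$ and $d$ satisfies
$$2\arctan\sqrt\gamma\le\alpha\le3\pi/4.$$
Consequently $\sin^2\alpha\ge\min\{4\gamma/(1+\gamma)^2,\,1/2\}\ge\gamma/2$.

Take $Q_\lambda\succeq0$ of norm one with $Q_\lambda u=0$. The vector $u$ is a positive multiple of $x+\tau d$ for some $\tau>0$, and Lemma 1 gives $\tau\ge2$. By (3),
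$$|r|\ge\langle\lambda,r\rangle=2\tau Q_\lambda(d)\ge4\gamma\sin^2\!\alpha\,\|d\|^2\ge2\gamma^2\|d\|^2.\qquad∎$$

**Theorem 1.** *Let Assumption 1 hold, and let $x_0\in S\cup(-S)$ and $y\in\mathcal K$. Take $\tau_0=1$ and*
$$\tau_k=\min\Big\{1,\ \frac{|F(x_k)|}{2\|d_k\|^2}\Big\}\qquad(k\ge1),$$
*stopping if $F(x_k)=0$. Then the iterates are well defined, converge linearly to a solution of $Q(x)=y$, and satisfy*
$$|F(x_{k+1})|\le(1-\gamma^2/2)\,|F(x_k)|\qquad(k\ge1).$$

*Proof.* By symmetry, let $x_0\in S$. Each point of $\partial S$ minimizes some $Q_\lambda$ with $\lambda\in\Sigma$. By Lemmas 1 and 2, all iterates remain in $S$ and are well defined.

By (2), we have $F(x_k)\in\mathcal K$ for $k\ge1$, and
$$|F(x_k+\tau d_k)|=(1-\tau)|F(x_k)|+\tau^2\|d_k\|^2\qquad(0\le\tau\le1).$$
The step $\tau_k$ minimizes this expression. Comparing with $\tau=\gamma^2$ and using Lemma 3 gives the rate. Lemma 3 then shows that $\|d_k\|$ decays geometrically, so $(x_k)$ converges. ∎

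This step size is the optimal multiplier of Iwamoto and Tamura [14], computed in the norm $|\cdot|$ and capped at one.

### B. Better rates under an exact relaxation

We now allow any quadratic $G$ and any $m\ge1$, and we take $\tau_k=1$. Let $\phi$ be a quadratic function with quadratic part $P$. The semidefinite relaxation of $\min\{\phi(x):G(x)=y\}$ can be written as
$$\min\{\mathbb E\,\phi(z):\ \mathbb E\,G(z)=y\},\tag{5}$$
since only the first two moments of $z$ matter. We call it *exact* if every minimizer is deterministic, that is, has a moment matrix of rank one.

Put $\widehat G=(\phi,G)$ and $\widehat Q=(P,Q)$. Throughout, $\omega=(t,\lambda)$ denotes a nonzero pair with $t\ge0$, and
$$\mathcal L_\omega=\langle\omega,\widehat G\rangle,\qquad H_\omega=\langle\omega,\widehat Q\rangle.$$
Given $R>0$, we call $\omega$ *admissible* if $\mathcal L_\omega\ge-R\|\omega\|$ on $\mathbb R^m$.

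**Assumption 2.** $H_\omega\succ0$ for every admissible $\omega$ with $t>0$.

**Assumption 3.** $H_\omega\succ0$ for every admissible $\omega$ with $t=0$.

If (5) is exact for every $y$, then Assumption 2 holds for every $R$. Otherwise, some $\mathcal L_{(1,\lambda)}$ would have two minimizers $x\pm u$ with $u\ne0$. Their uniform mixture would solve (5) for $y=G(x)+Q(u)$. Assumption 3, required for every $R$, is the condition of [10], [11].

We call $x$ *certified* if $J(x)$ is nonsingular and
$$H_{(1,\lambda)}\succ0\quad\text{for }\lambda=-J(x)^{-T}\nabla\phi(x).$$
This is an open condition, checked by one linear solve and one Cholesky factorization. We also define
$$b_{k+1}=\phi(x_k)+\langle\nabla\phi(x_k),d_k\rangle=\phi(x_{k+1})-P(d_k).$$
The iterates themselves do not depend on $\phi$.

**Theorem 2.** *Let Assumption 2 hold and let $x_0$ be certified, with $\|\widehat G(x_0)\|\le R$ and $\|(b_1,y)\|\le R$.*

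1. *If $y\in\mathcal K$, then all iterates are well defined and certified. The numbers $b_k$ are nondecreasing lower bounds for (5).*
2. *If $y\in\operatorname{int}\mathcal K$, then $(x_k)$ converges to the unique solution $x_*$ that minimizes $\phi$. The convergence is eventually quadratic.*
3. *Let Assumption 3 also hold. There is $C=C(G,\phi,R)$ such that, whenever $k\ge1$ and $x_0,\dots,x_k$ are certified,*
$$\|F(x_k)\|\le C\,4^{-k}.$$
*Moreover, if $y\in\mathcal K$, there is a unique solution $x_*$ that minimizes $\phi$, and $\|x_k-x_*\|\le C\,2^{-k}$.*

Under both assumptions, $O(1)+\log_4(1/\epsilon)$ iterations therefore produce either a residual below $\epsilon$ or an uncertified iterate, which proves that there is no solution.

The factor $1/2$ cannot be improved: for $x^2-x=-1/4$ and $x_0=0$, the error is exactly halved at each step. This is the classical local rate at a simple singular root [15]. Here it holds from the starting point and uniformly in $y$.

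We need two lemmas. At a certified iterate, let $\lambda_k$ be its multiplier and let $q_k=H_{(1,\lambda_k)}$. By (F1) and the Newton equation,
$$\phi(z)+\langle\lambda_k,F(z)\rangle=b_{k+1}+q_k(z-x_k)\qquad\text{for all }z.\tag{6}$$
Take $z=x_i$ with $i\ge1$, and use $F(x_i)=Q(d_{i-1})$. This gives
$$b_i+q_k(d_{i-1})=b_{k+1}+q_k(x_i-x_k).\tag{7}$$
In particular,
$$b_{k+1}-b_k=q_k(d_{k-1})\ge0.\tag{8}$$

Let $\mathcal A$ be the closed set of all $x$ such that $\mathcal L_\omega(x)\ge-R\|\omega\|$ whenever $H_\omega\succeq0$. If a point of $\mathcal A$ minimizes $\mathcal L_\omega$, then $\omega$ is admissible.

**Lemma 4.** *Under the standing hypotheses of Theorem 2:*

1. *If $x_0,\dots,x_k$ are certified, then the segments $[x_i,x_{i+1}]$, $i\le k$, lie in $\mathcal A$.*
2. *If $x\in\mathcal A$ minimizes some $\mathcal L_\omega$ with $t>0$, then $x$ is certified.*

*Proof.* 1) We have $x_0\in\mathcal A$, and $b_{i+1}\ge b_1$ by (8). The claim follows by induction from
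$$\widehat G(x_i+\tau d_i)=(1-\tau)\widehat G(x_i)+\tau(b_{i+1},y)+\tau^2\widehat Q(d_i).$$

2) Assumption 2 gives $H_\omega\succ0$. Suppose that $J(x)^T\mu=0$ with $\mu\ne0$. Then $Q_\mu\ne0$, since otherwise $\langle\mu,G\rangle$ would be constant and $J(x_0)$ would be singular.

Thus $H_{\omega'}$ is positive semidefinite and singular for some $\omega'=\omega+a(0,\mu)$. The point $x$ is stationary for $\mathcal L_{\omega'}$, hence a minimizer. So $\omega'$ is admissible, contradicting Assumption 2. ∎

**Lemma 5.** *Let Assumptions 2 and 3 hold. Let $\mathcal X$ be the set of $x\in\mathcal A$ that minimize some $\mathcal L_\omega$, and let $A(x)$ be the Jacobian of $\widehat G$. Then $\mathcal X$ is compact, and there are $\nu,\sigma,C_1>0$ such that:*

1. *$H_\omega\succeq\nu\|\omega\|I$ for every admissible $\omega$.*
2. *$\|A(x)d\|\ge\sigma\|d\|$ for all $x\in\mathcal X$ and all $d$.*
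3. *If $x,x'\in\mathcal X$ minimize $\mathcal L_\omega,\mathcal L_{\omega'}$ respectively, then for all $u,w$,*
$$H_{\omega'}(u)\le H_{\omega'}(w)\ \Longrightarrow\ H_\omega(u)\le(1+C_1\|x-x'\|)\,H_\omega(w).$$

*Proof.* 1) The admissible unit vectors form a compact set on which $H_\omega\succ0$. This gives $\nu$. The minimizer depends continuously on $\omega$ in this set, so $\mathcal X$ is compact.

2) Let $x\in\mathcal X$ minimize $\mathcal L_\omega$. Suppose that $\ker A(x)^T$ contains a plane through $\omega$. The nonzero vectors of this plane with $t\ge0$ form a connected set $V$, which contains two opposite vectors.

On $V$, the closed condition $H\succeq0$ implies admissibility, because $x\in\mathcal A$. It is therefore equivalent to the open condition $H\succ0$. It holds at $\omega$, hence on all of $V$, which is impossible for two opposite vectors. Thus $\ker A(x)^T=\mathbb R\omega$, so $A(x)$ is injective. Compactness gives $\sigma$.

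3) Normalize $\omega$ and $\omega'$, and write $\omega'=a\omega+e$ with $e\perp\omega$. Then
$$\sigma\|e\|\le\|A(x)^T\omega'\|\le\|A(x)-A(x')\|.$$
Since $A$ is affine, the first statement yields a constant $C_0$ such that
$$|H_{\omega'}(u)-aH_\omega(u)|\le\eta\,H_{\omega'}(u)\quad\text{for all }u,\qquad\eta=C_0\|x-x'\|.$$
If $\eta\le1/2$, the implication holds with the factor $(1+\eta)/(1-\eta)\le1+4\eta$. If $\eta>1/2$, it holds with the factor $(\beta/\nu)^2\le2\eta(\beta/\nu)^2$, where $\beta=\max_{\|u\|=1}\|\widehat Q(u)\|$. ∎

*Proof of Theorem 2.* 1) Suppose that $x_0,\dots,x_k$ are certified. The certified points of $[x_k,x_{k+1}]$ form a nonempty relatively open set. Let $x$ be a limit of such points. Passing to the limit in their normalized multipliers, we see that $x$ minimizes some $\mathcal L_\omega$.

Lemma 1 excludes $t=0$, so $x$ is certified by Lemma 4. By connectedness, the whole segment is certified. The statements about $b_k$ follow from (8) and from averaging (6).

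2) For a small $\epsilon>0$ and each coordinate vector $e_i$, fix random vectors $z$ with $\mathbb EG(z)=y\pm\epsilon e_i$. Averaging (6) gives
$$b_1\le\mathbb E\phi(z)\pm\epsilon(\lambda_k)_i,$$
so $(\lambda_k)$ is bounded. The closure of $\{(1,\lambda_k)\}$ is then compact and consists of admissible pairs. Hence the $q_k$ are uniformly positive definite and $(x_k)$ is bounded.

By (8), $d_k\to0$, so $F(x_k)\to0$. Any limit point is a solution that lies in $\mathcal A$ and minimizes a strongly convex $\mathcal L_{(1,\lambda)}$. It is therefore the unique solution minimizing $\phi$. Its Jacobian is nonsingular by Lemma 4, which gives the quadratic rate.

3) All constants below depend only on $G$, $\phi$ and $R$. Let $x_0,\dots,x_k$ be certified. They lie in $\mathcal X$, and compactness settles the case $k=1$.

For $k\ge2$, put $a_i=b_k-b_i\ge0$. For $1\le i<k$ we have
$$A(x_i)d_i=(b_{i+1}-b_i,\,0)-\widehat Q(d_{i-1}).$$
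By (8) and Lemma 5, $\nu\|d_{i-1}\|^2\le b_{i+1}-b_i$. Hence
$$\|d_i\|\le C_2(a_i-a_{i+1}),\qquad\|x_k-x_i\|\le C_2a_i.\tag{9}$$

We use (7) twice, the second time with $i$ and $k$ exchanged:
$$q_k(x_k-x_i)\le q_k(d_{i-1}),\qquad a_{i+1}\le q_i(x_k-x_i).$$
Lemma 5 transfers the first inequality from $q_k$ to $q_i$. Since $q_i(d_{i-1})=a_i-a_{i+1}$, we obtain, with $C_3=C_1C_2$,
$$a_{i+1}\le(1+C_3a_i)(a_i-a_{i+1}),\qquad\text{that is,}\qquad a_{i+1}\le\frac{1+C_3a_i}{2+C_3a_i}\,a_i.$$

Compactness of $\mathcal X$ bounds $a_1$ by a constant. So the $a_i$ decay at a uniform geometric rate, and $\sum_ia_i\le C_4$. The same inequality gives $a_{i+1}\le\frac12(1+C_3a_i)a_i$, and therefore
$$a_i\le2^{1-i}a_1e^{C_3C_4}.$$
By (9), $\|d_{k-1}\|\le C_52^{-k}$. The residual bound follows from $F(x_k)=Q(d_{k-1})$.

If $y\in\mathcal K$, these bounds hold for all $k$, so $(x_k)$ converges to a solution $x_*$ at the stated rate. For any solution $z$, (6) gives $\phi(z)\ge b_{k+1}+\nu\|z-x_k\|^2$. In the limit,
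$$\phi(z)\ge\phi(x_*)+\nu\|z-x_*\|^2.\qquad∎$$

## IV. POWER FLOW ANALYSIS

Consider a connected network without shunts on the buses $0,\dots,n$, with slack voltage $v_0=1$. It has a *uniform R/X ratio* if its line impedances are $e^{\mathrm j\theta}/w_{il}$, with $w_{il}>0$ and a common angle $\theta$. Let $L$ be the Laplacian with weights $w_{il}$. Let $Z$ be the inverse of $L$ with the slack row and column deleted. Then $Z$ is real and positive definite, and $Z_{ii}$ is the magnitude of the Thévenin impedance at bus $i$.

By NR we mean the full-step method applied to the power mismatches in rectangular coordinates. The flat start is $v=\mathbf 1$.

### A. Networks with constant-power buses

Let $I$ be the vector of currents drawn at the buses $1,\dots,n$, and let $e^{\mathrm j\theta}s$ be the vector of complex demands, with arbitrary signs. With $x=\overline{e^{\mathrm j\theta}I}$ we have $v=\mathbf 1-Z\bar x$, and the power flow equations become
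$$G(x):=x\circ(Z\bar x)-x=-s.\tag{10}$$
Newton's method is invariant under real affine changes of variables and linear changes of the equations. Hence flat-start NR is the Newton algorithm for (10) with $x_0=0$ and $\tau_k=1$.

**Assumption 4.** The R/X ratio is uniform, $Z$ has positive entries, and the matrix $K=(1/Z_{il})$ is negative definite on $\mathbf 1^\perp$.

This is an eigenvalue test that does not involve the loads. It is a strict finite version of the complete Pick property of reproducing kernels. The voltage comparison in Theorem 3 was suggested by the extremal property of free outer functions for such kernels [16].

We first show that Assumption 4 covers radial feeders and a class of meshed ones. A *block* is a maximal 2-connected subgraph or a bridge. Its *entry* is the bus through which every path from the slack reaches it.

**Lemma 6.** *Suppose that the R/X ratio is uniform and that the slack is attached by a single line, to bus $1$. Suppose that, in every block that contains a cycle,*
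$$Z_{aa}<\sqrt2\,Z_{ee}\quad\text{for all buses $a$ of the block},$$
*where $e$ is its entry. Then Assumption 4 holds.*

The inequality is vacuous for radial networks. Feeders that meet only at the slack decouple, both in (10) and in NR, and can be treated separately.

*Proof.* Clearly $Z_{il}\ge Z_{11}>0$. Consider a block $\mathcal B$ other than the slack line, with entry $e$, and put $\rho=Z_{ee}$. Let $L'$ be its Laplacian grounded at $e$, and let $Z'=(L')^{-1}$. Within the block, $Z_{ab}=\rho+Z'_{ab}$. Define
$$W_{\mathcal B}=\big(\psi(Z'_{ab})\big),\qquad\psi(u)=\frac1\rho-\frac1{\rho+u}.$$

We claim that $W_{\mathcal B}\succ0$. This is clear for a bridge. Otherwise, put $T=L'W_{\mathcal B}$, and let $u$ be column $b$ of $Z'$, extended by $u_e=0$. Concavity of $\psi$ gives
$$T_{ab}=\sum_{l\in\mathcal B}w_{al}\big(\psi(u_a)-\psi(u_l)\big)\ge\psi'(u_a)\,(L'u)_a .$$
Thus $T$ has nonnegative entries, and $T_{bb}\ge Z_{bb}^{-2}>1/(2\rho^2)$. Moreover,
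$$\sum_aT_{ab}=\sum_{l\in\mathcal B}w_{el}\psi(u_l)\le\rho^{-2}\sum_{l\in\mathcal B}w_{el}u_l=\rho^{-2}.$$
By Gershgorin's theorem applied to columns, the eigenvalues of $T$ have positive real parts. Since $T$ is similar to $(L')^{1/2}W_{\mathcal B}(L')^{1/2}$, the claim follows.

Let $\pi_{\mathcal B}(i)$ be the bus of $\mathcal B$ nearest to $i$, and extend $W_{\mathcal B}$ by zero at $e$. The blocks in which neither $i$ nor $l$ projects to the entry form a chain starting at bus $1$. Telescoping along this chain gives
$$K_{il}=\frac1{Z_{11}}-\sum_{\mathcal B}W_{\mathcal B}\big(\pi_{\mathcal B}(i),\pi_{\mathcal B}(l)\big).$$
Hence $\eta^TK\eta\le0$ for $\eta\perp\mathbf 1$.

Equality requires $\sum_{\pi_{\mathcal B}(i)=a}\eta_i=0$ for every block and each of its non-entry buses $a$. Starting from the terminal blocks, this forces $\eta_a=0$ for all $a\ne1$, and then $\eta=0$. ∎

**Lemma 7.** *Let Assumption 4 hold, let $N\succ0$ be real symmetric, and let $\phi(x)=x^H(Z\circ N)x$. Then (10) satisfies Assumptions 2 and 3 for every $R$, and $x_0=0$ is certified.*

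*Proof.* By the Schur product theorem, $Z\circ N\succ0$. Also $J(0)$ is minus the identity, so $0$ is certified with $\lambda=0$. Next,
$$\mathcal L_\omega(x)=\tfrac12x^HMx-\operatorname{Re}\lambda^Hx,\qquad M=Z\circ(2tN+\lambda\mathbf 1^T+\mathbf 1\lambda^H).$$
If $\mathcal L_\omega$ is bounded below, then $M\succeq0$ and $\lambda^H\eta=0$ for all $\eta\in\ker M$.

Suppose that $0\ne\eta\in\ker M$. The matrix $\Pi=(\bar\eta_iM_{il}\eta_l)$ is positive semidefinite, satisfies $\Pi\mathbf 1=0$, and
$$\sum_{i,l}K_{il}\Pi_{il}=\eta^H(2tN+\lambda\mathbf 1^T+\mathbf 1\lambda^H)\eta=2t\,\eta^HN\eta\ge0 .$$
By Assumption 4, the left side is negative unless $\Pi=0$. Hence $\Pi=0$ and $t=0$.

Then some $M_{ii}$ vanishes, and so does row $i$ of $M$. This means that $\lambda_i+\bar\lambda_l=0$ for all $l$. Thus $\lambda$ is an imaginary multiple of $\mathbf 1$, and $M=0$. Since $\lambda\perp\ker M$, we get $\omega=0$, a contradiction. ∎

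**Theorem 3.** *Let Assumption 4 hold and let $s\in\mathbb C^n$. Flat-start NR is well defined and convergent if and only if (10) has a solution. In that case, its voltage iterates $v^k$ and their limit $v^*$ satisfy*
$$\|v^k-v^*\|\le C\,2^{-k},\qquad\|F(x_k)\|\le C\,4^{-k},$$
*where $C$ depends only on the network and on an upper bound for $\|s\|$. Moreover, for every solution $v$, every bus $i$ and every $k\ge1$,*
$$|v_i|\le|v_i^*|\le|v_i^k|.$$

*Proof.* If the iterates converge, then $F(x_{k+1})=Q(d_k)\to0$, so a solution exists. The converse and the rates follow from Lemma 7 and Theorem 2, since $\widehat G(0)=0$ and $b_1=0$.

Fix a bus $i$, let $z$ be column $i$ of $Z$, and put
$$N_{ab}=z_az_b\,(K_{ia}+K_{ib}-K_{ab}).$$
For a real vector $\xi\ne0$ with $c=\mathbf 1^T\xi$,
$$\sum_{a,b}\xi_a\xi_b(K_{ia}+K_{ib}-K_{ab})=K_{ii}c^2-(\xi-ce_i)^TK(\xi-ce_i)>0.$$
Thus $N\succ0$. The iterates do not depend on the objective, so we may apply Theorem 2 with this $N$. It gives $b_k\le\phi(x_*)\le\phi(x)$ for every solution $x$.

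Since $Z\circ N=Z\circ(z\mathbf 1^T+\mathbf 1z^T)-zz^T$, we have $2Q_z(x)=\phi(x)+|z^Tx|^2$. Expanding $|1-z^T\bar x|^2$ yields
$$|v_i|^2=1+2\langle z,G(x)\rangle-\phi(x).\tag{11}$$
On solutions, $G(x)=-s$, which proves the first inequality. At an iterate, $G(x_k)=-s+Q(d_{k-1})$, and (11) becomes
$$|v_i^k|^2=1-2\langle z,s\rangle-b_k+|z^Td_{k-1}|^2\ge|v_i^*|^2.\qquad∎$$

Theorem 3 also handles lower voltage limits of the kind imposed in [1]. Some solution satisfies them if and only if $v^*$ does. In that case every iterate with $k\ge1$ satisfies them, so no projection is needed. By (11), all solutions satisfy the upper limits whenever $1-2(Z\operatorname{Re}s)_i\le u_{\max,i}^2$ for all $i$.

Exact uniformity of the R/X ratio is not needed for convergence.

**Corollary 1.** *Let $Z$ satisfy Assumption 4 and let $R>0$. There is $\epsilon>0$ with the following property. For every complex matrix $\widetilde Z$ with $\|\widetilde Z-Z\|\le\epsilon$ and every $\|s\|\le R$, flat-start NR for (10) with $\widetilde Z$ converges if and only if a solution exists. The error is then $O(2^{-k})$, uniformly in $s$.*

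*Proof.* Keep an objective $\phi$ from Lemma 7. The point $0$ remains certified. Suppose that Assumption 2 or 3 fails, for this $R$, along a sequence $\widetilde Z\to Z$. A limit of the offending unit pairs $\omega$ is admissible for $Z$, and its form $H_\omega$ is not positive definite. This contradicts Lemma 7. Hence Theorem 2 applies to all $\widetilde Z$ close to $Z$. ∎

### B. Voltage-controlled buses

At a PV bus, the active power and $|v_i|^2$ are prescribed. At a PQ bus, the complex power is prescribed, as above.

**Theorem 4.** *Consider a lossless radial network with any placement of PV and PQ buses. Flat-start NR is well defined for all solvable data. For data interior to the solvable set it converges, eventually quadratically, to the unique solution with least reactive losses.*

*Proof.* The complex injection at bus $i$ is $\mathrm jv_i\overline{(Lv)_i}$. Take $\phi(v)=v^HLv$, the reactive losses, which the flat start minimizes.

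The Jacobian at the flat start is nonsingular. Indeed, let $h$ be a null vector, with $h_0=0$. Then $\operatorname{Im}h$ is harmonic away from the slack, while $\operatorname{Re}h$ is harmonic at PQ buses and zero elsewhere. Hence $h=0$, and the flat start is certified.

To verify Assumption 2, we adapt an argument of [11]. Subtract from a Lagrangian with $t=1$ that is bounded below its minimum value, multiplied by $|v_0|^2$. The result has the form $\frac12v^HMv$, with $M\succeq0$ on $\mathbb C^{n+1}$. Apart from the diagonal entries of the PV and slack buses,
$$M_{il}=L_{il}(\kappa_i+\bar\kappa_l)$$
for a vector $\kappa$ with $\operatorname{Re}\kappa_i=1$ at those buses.

At a PQ bus, $\operatorname{Re}\kappa_i\ge0$. Equality would make row $i$ vanish and would propagate to all its neighbors. It would eventually reach a PV or slack bus, which is impossible. So $M_{il}\ne0$ on every line. By (F3), $M$ is positive definite on $\{v_0=0\}$. Thus Assumption 2 holds for every $R$, and the first two statements of Theorem 2 apply. ∎

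### C. The formulation without a slack bus

In [1], the complex power is prescribed at every bus, which gives the homogeneous system $\operatorname{diag}(vv^HY^H)=s$. Suppose that there are $n\ge3$ buses and that $Y=e^{-\mathrm j\theta}L$, where $L$ is now real and positive definite with the off-diagonal pattern of a tree. This describes a radial network with shunts of the same impedance angle.

Fix the reference $\operatorname{Im}v_1=0$. The map $v\mapsto v\circ(L\bar v)$ takes values in the hyperplane $\operatorname{Im}\mathbf 1^Ty=0$. We obtain a square system of dimension $2n-1$, which is definite by the choice $\lambda=\mathbf 1$.

For a nonzero $\lambda$ in that hyperplane, the form $Q_\lambda$ has the Hermitian matrix $\frac12\big(L_{il}(\lambda_i+\bar\lambda_l)\big)$. If it is semidefinite on the reference subspace, it is semidefinite on $\mathbb C^n$, by phase invariance. A zero diagonal entry would force $\lambda\in\mathrm j\mathbb R\mathbf 1$, which is excluded. So all edge entries are nonzero.

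By (F3), the kernel within the reference subspace has real dimension at most one. Hence Assumption 1 holds after a linear change of variables, and Theorem 1 applies to every solvable $s$.

## V. CONCLUSION

For square quadratic systems, we have shown that two conditions used to establish hidden convexity also make Newton's method converge to a zero from explicitly described starting points. For definite homogeneous systems with $m\ge4$, an eigenvalue gap gives a dimension-free linear rate with a line search. Exactness of the relaxation gives convergence with full steps for interior data, and Dymarsky's condition extends this to the boundary at the optimal rate. On networks satisfying Assumption 4, the failure of flat-start NR therefore proves that no solution exists.

These results concern unregularized Newton directions, and they say nothing about the method of [1] with a positive regularization parameter. The constant $C$ and the radius in Corollary 1 come from compactness and are not explicit. Arbitrary meshes, strongly nonuniform R/X ratios and active upper voltage limits are not covered.
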